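\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[2]

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Quenched Free Energy and Quantum Belief Propagation in Pure Phases on Random Regular Factor Graph Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum cavity method predicts the free energy of a quantum spin system on a sparse random graph from fixed points of belief propagation on an infinite tree.
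We study this prediction on random regular factor graphs, at any positive temperature, for permutation-invariant interactions drawn independently from an arbitrary finite set.
The interactions need not commute and may have a sign problem.
We prove that every fixed point describing a pure phase of the tree gives a lower bound on the quenched free energy.
If all local limits of the Gibbs states are pure phases, the quenched free energy converges to the best of these bounds, which is the replica symmetric formula.
For a nonrandom interaction, we also show that every invariant pure state of the tree with finite entanglement entropy bounds the ground state energy of a typical graph, and we determine the annealed free energy.
This yields the free energy of the spin-1/2 Heisenberg ferromagnet on locally tree-like regular graphs at all temperatures.
The main tool is a measurement which joins entangled tensors and whose outcome is the random graph.
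\end{abstract}

\section{Introduction}
For classical spins on sparse random graphs, the free energy is closely tied to belief propagation (BP).
Building on Vontobel's work on graph covers~\cite{vontobel}, Mori~\cite{mori} expressed the annealed free energy of random factor graph ensembles as the largest Bethe value of a BP fixed point.
He derived the replica symmetric solution from this expression.
Assuming replica symmetry, he concluded that BP also gives the quenched free energy of regular ensembles with a permutation-invariant factor.
There is now a large rigorous theory of the classical quenched free energy.
It covers ferromagnets~\cite{dm}, the condensation threshold in a class of models~\cite{ckpz}, conditions under which a measure on the tree has its Bethe entropy on typical graphs~\cite{shriver}, and the M\'ezard--Parisi formula for several diluted models~\cite{panchenko}.

This paper concerns the same question for \textit{quantum} spins.
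The classical arguments count assignments of a given type, or plant an assignment.
When the interactions do not commute there are no assignments, and a path integral restores them only if its weights are nonnegative.
Predictions are available from the quantum cavity method~\cite{lss,krsz}, from quantum versions of BP~\cite{hastings,lp}, and from tensor networks on trees and sparse graphs~\cite{nagaj,ss}.
However, the boundary of a tree is comparable to its volume, so a state of the tree cannot be moved to a finite graph by cutting it into pieces.
Hence these predictions are not automatically even one-sided bounds.
The related rigorous results known to us need high temperature or a convergent expansion~\cite{gpsz,midha}, or concern one particular model~\cite{he}.

Our main result is that the Bethe value of every BP fixed point describing a pure phase is a lower bound on the quenched free energy (Theorem~\ref{thm:lower}).
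No assumption is made on the signs of matrix elements, on the temperature, on uniqueness of the phase, or on stability of the fixed point.
It follows that the replica symmetric formula is exact when the Gibbs states have only pure local limits (Theorem~\ref{thm:rs}).
The same method gives bounds on ground state energies, and a quantum form of Mori's annealed formula.
We do not determine the quenched free energy in glassy phases.

The proof is a quantum version of quiet planting~\cite{aco,kz}.
Each node receives a purified copy of its own infinite environment.
Environments are then consumed in pairs by entanglement swapping, and the measurement outcomes are the edges of the graph.
As in port-based teleportation~\cite{ih}, the only correction needed is a relabeling.
We bound the entropy of the resulting state by quantum analogues of the approximations to Bowen's $f$-invariant~\cite{bowen}.
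In a pure phase, monogamy of entanglement forces the graph to be almost uniformly distributed.
The upper bounds use the cavity scheme of~\cite{ass}.

\section{Quantum factor graph, KMS states and Bethe free energy}
Fix integers $l,r,q\ge2$ and a positive probability distribution $p$ on a finite set $\cY$ of \textit{labels}.
For each $y\in\cY$, let $h^y$ be a Hermitian operator on $(\C^q)^{\otimes r}$ which is invariant under permutation of the $r$ spins.
Let $b:=\max_y\|h^y\|$.
The inverse temperature and uniform magnetic fields are absorbed in $h^y$.
If $|\cY|=1$, we say that there is \textit{no disorder} and write $h$.

There are $N$ variable nodes with $l$ sockets each and $M=lN/r$ factor nodes with $r$ sockets each.
The graph $G$ is a uniformly random bijection between the two kinds of sockets.
Each variable node carries a spin $\C^q$, and each factor node $a$ carries an independent label $y_a$ with law $p$.
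Let
\begin{equation*}
H:=\sum_a h^{y_a}_{\partial a},\qquad Z:=\Tr e^{-H},
\end{equation*}
where a factor node meeting some variable node twice contributes zero.
As in~\cite{mori}, we call $\E[\log Z]$ the quenched and $\log\E[Z]$ the annealed free energy.
The symbols $S$, $I$ and $D$ denote von Neumann entropy, mutual information and relative entropy.

On an infinite graph, equilibrium states are the KMS states, at inverse temperature $1$, of the dynamics generated by the formal sum $H$.
We use the following standard facts~\cite{araki}, \cite[Sections 5.3, 5.4, 6.2]{br}, \cite[Chapters 4, 5, 12]{op}.
\begin{itemize}
\item[(F1)] The KMS states form a Choquet simplex.
Its extreme points are the KMS states whose von Neumann algebra is a factor.
They are called \textit{pure phases}.
\item[(F2)] For a positive KMS functional $\varphi$ and a local Hermitian $V$, there is a perturbed functional $\varphi^V$, formally $e^{\log\varphi-V}$.
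The map $\varphi\mapsto\varphi^V$ is a linear bijection onto the KMS functionals of $H+V$.
It is compatible with tensor products, and $(\varphi^V)^{V'}=\varphi^{V+V'}$.
Both $\varphi$ and $\varphi^V$ are faithful and normal on the same von Neumann algebra.
With $z=\varphi^V(1)$ and $\omega=\varphi^V/z$, we have $|\log(z/\varphi(1))|\le\|V\|$ and
\begin{equation}\label{eq:relent}
D(\omega\|\varphi)=-\omega(V)-\log z.
\end{equation}
\item[(F3)] In the standard form of this algebra, each normal positive functional has a unique vector in the natural cone.
This \textit{cone vector} is fixed by the modular conjugation $J$.
If $\varphi$ has cone vector $\xi$ and modular operator $\Delta$, the cone vector of $\varphi^V$ is
\begin{equation}\label{eq:dyson}
\sum_{n\ge0}(-1)^n\int_{t_i>0,\ \sum_it_i<1/2}\Delta^{t_1}V\dotsm\Delta^{t_n}V\xi\,\mathrm{d}t.
\end{equation}
The vector $\Delta^{t_1}x_1\dotsm\Delta^{t_n}x_n\xi$ is analytic in the tube over this simplex, with norm at most $\|\xi\|\prod_i\|x_i\|$.
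\item[(F4)] Along an increasing sequence of subalgebras, relative entropy increases to its value on the von Neumann algebra that they generate.
\end{itemize}

\begin{lemma}\label{lem:kms}
(i) For finitely many uncoupled systems, the pure phases are exactly the products of pure phases.
A KMS state whose marginals are pure phases is their product.

(ii) Let $O$ and $V=V^*$ be local and let $\varepsilon>0$.
There are a radius and a local operator $O'$, determined by the terms of $H$ within that radius of $O$ and $V$, such that $|\varphi^V(O)-\varphi(O')|\le\varepsilon$ for every KMS state $\varphi$.
The radius is uniform over labeled factor graphs with degrees at most $l$ and $r$.
Moreover, limits of KMS states along locally converging labeled graphs are KMS states.
\end{lemma}
The proof is given in Appendix~\ref{apdx:kms}.

Let $\T$ be the infinite $(l,r)$-regular tree.
Its automorphisms are understood to preserve the two kinds of nodes.
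Deleting a factor node splits $\T$ into $r$ \textit{branches}, each rooted at a variable node.
A branch consists of its root, $l-1$ factor nodes, and $K:=(l-1)(r-1)$ further branches.
From now on, $y$ also denotes a whole configuration of independent labels.

A \textit{message} $m$ assigns measurably to each labeling $y$ of the branch a KMS state $m_y$ of the branch.
It is a \textit{BP fixed point} if, for almost every $y$,
\begin{equation}\label{eq:bp}
m_y\propto\bigl(\Tr\otimes\, m_{y^1}\otimes\dotsb\otimes m_{y^K}\bigr)^{V}.
\end{equation}
Here $\Tr$ acts on the root spin, the $y^i$ are the labelings of the sub-branches, and $V$ is the sum of the $l-1$ terms at the root.
The fixed point is \textit{pure} if almost every $m_y$ is a pure phase.
Let $\mathcal{S}$ be the set of fixed points and $\mathcal{S}_{\mathrm{pure}}$ the set of pure ones.
For a factor node $a$ and a variable node $v$ of $\T$, put
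\begin{equation}\label{eq:ZfZv}
Z_f:=\Bigl(\bigotimes_{i=1}^r m_{y^i}\Bigr)^{h_a}(1),\qquad
Z_v:=\Bigl(\Tr\otimes\bigotimes_{i=1}^{l(r-1)}m_{y^i}\Bigr)^{\sum_{a\in\partial v}h_a}(1),
\end{equation}
where $h_a:=h^{y_a}_{\partial a}$ and the products run over the surrounding branches.
The \textit{Bethe value}, which is minus the Bethe free energy, is
\begin{equation*}
\Phi(m):=\E[\log Z_v]-\kappa\,\E[\log Z_f],\qquad \kappa:=\frac{l(r-1)}{r}.
\end{equation*}
For diagonal interactions, \eqref{eq:bp} is the usual BP equation and pure phases are extremal Gibbs measures.
In that case $\Phi$ is the replica symmetric functional of~\cite{mori} with the factor-to-variable messages eliminated.

\section{Quenched free energy of random regular factor graph ensembles}
\begin{theorem}\label{thm:lower}
For every pure BP fixed point $m$,
\begin{equation*}
\liminf_{N\to\infty}\frac1N\E[\log Z]\ge\Phi(m).
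\end{equation*}
\end{theorem}
The proof occupies Sections~\ref{sec:plant} and~\ref{sec:tensor}.

For the converse, choose a uniformly random factor node of $G$, and identify its neighborhood with a ball of $\T$ uniformly at random.
Average the joint state of the labels and the spins in this ball, the spins being in the Gibbs state $e^{-H}/Z$.
Take a subsequential limit for all radii and disintegrate it over the labels.
The result is a family $(\omega_y)$ of KMS states on $\T$ which is covariant under automorphisms.
We call it a \textit{local limit}.

\begin{theorem}\label{thm:rs}
Assume one of the following.
\begin{itemize}
\item[(a)] For every local limit, almost every $\omega_y$ is a pure phase.
\item[(b)] There is no disorder, and every local limit is a mixture of automorphism-invariant pure phases.
\end{itemize}
Then
\begin{equation*}
\lim_{N\to\infty}\frac1N\E[\log Z]=\sup_{m\in\mathcal{S}_{\mathrm{pure}}}\Phi(m).
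\end{equation*}
\end{theorem}
The proof is given in Appendix~\ref{apdx:rs}.
Hypothesis (a) is a precise form of the single pure state assumption of the cavity method~\cite{krsz}, and (b) allows symmetry breaking and phase coexistence.
The tree may have many other KMS states.
A condition involving only the tree comes from the annealed free energy.

\begin{theorem}\label{thm:ann}
If there is no disorder, then
\begin{equation*}
\lim_{N\to\infty}\frac1N\log\E[Z]=\max_{m\in\mathcal{S}}\Phi(m).
\end{equation*}
\end{theorem}
The proof is given in Appendix~\ref{apdx:ann}.
Theorems~\ref{thm:lower} and~\ref{thm:ann} and Jensen's inequality give a rigorous quantum counterpart of the conclusion of~\cite{mori}.

\begin{corollary}
If there is no disorder and some maximizer of $\Phi$ on $\mathcal{S}$ is pure, then the quenched and annealed free energies per variable node both converge to $\max_{\mathcal{S}}\Phi$.
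\end{corollary}

\begin{remark}
Purity cannot simply be dropped from Theorem~\ref{thm:lower}.
For the Ising antiferromagnet with $r=2$ and $l\ge3$, the paramagnetic fixed point has $\Phi=\log2+(l/2)\log\cosh\beta$.
This exceeds the quenched value for large $\beta$, since every cut of a typical graph misses a positive fraction of the edges.
\end{remark}

\section{Planting of tree tensors}\label{sec:plant}
A \textit{tree tensor} consists of separable Hilbert spaces $\cA,\cB$, finite-dimensional registers $\cP_v,\cP_f$, a unit vector $\Lambda\in\cA\otimes\cB$, and isometries
\begin{equation*}
W_v:\cA\to\cP_v\otimes\cB^{\otimes(l-1)},\qquad W_f:\cB\to\cP_f\otimes\cA^{\otimes(r-1)}.
\end{equation*}
Copies of $\cA$ and $\cB$ are called \textit{legs}.
We impose two conditions.
First, the vectors
\begin{equation*}
\psi_v:=(W_v\otimes1)\Lambda\in\cP_v\otimes\cB^{\otimes l},\qquad
\psi_f:=(1\otimes W_f)\Lambda\in\cP_f\otimes\cA^{\otimes r}
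\end{equation*}
are invariant, up to a phase, under permutation of their legs.
Second, the marginals $\rho_\cA,\rho_\cB$ of $\Lambda$ have finite entropy, denoted by $s$.

A leg stands for the part of $\T$ beyond an edge.
To \textit{expand} a leg is to apply $W_v$ or $W_f$ to it, which produces the register of the next node and new legs.
In this way every finite subtree $\cT$ receives a pure state $\psi_\cT$ of its registers and outgoing legs.
This state does not depend on the starting node, because for two adjacent starting nodes it is an expansion of $(W_v\otimes W_f)\Lambda$.
For any one of its legs, $\psi_\cT$ is obtained from $\Lambda$ by an isometry on the side opposite to that leg.

The next lemma is the substitute for matching sockets of equal value in the method of types.

\begin{lemma}\label{lem:glue}
For each $k$ there is a measurement on $\cB^{\otimes k}\otimes\cA^{\otimes k}$, whose outcome $\pi$ is a permutation of $\{1,\dotsc,k\}$, with the following property.
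Prepare $2k$ independent copies of $\Lambda$ on pairs $A'_iB_i$ and $A_iB'_i$, and measure the unprimed systems.
Then $\pi$ is uniform.
Given $\pi$, the state $\tau_k$ of $A'_iB'_{\pi(i)}$ does not depend on $\pi$ or $i$, and has marginals $\rho_\cA$ and $\rho_\cB$.
As $k\to\infty$,
\begin{equation*}
\varepsilon_k:=\bigl\|\tau_k-|\Lambda\rangle\langle\Lambda|\bigr\|_1\to0,\qquad S(\tau_k)\to0.
\end{equation*}
\end{lemma}
The proof is given in Appendix~\ref{apdx:glue}.

We now define the \textit{planted ensemble}.
Give each variable node a copy of $\psi_v$ and each factor node a copy of $\psi_f$, so that every socket holds a leg.
Order the sockets of each kind uniformly at random, and group them into \textit{batches} of $k$ variable sockets and $k$ factor sockets.
The incidence graph between nodes and batches is called the \textit{scaffold}.
Apply the measurement of Lemma~\ref{lem:glue} to each batch, and join its sockets according to the outcome.
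A last incomplete batch is joined uniformly at random.
This produces a graph $G$ together with a state of the registers.
Let $\cG$ be the set of graphs compatible with the scaffold.
The uniform law on $\cG$, averaged over the scaffold, is the uniform law on all graphs.

Fix a \textit{splitting} $\cP_v=X_v\otimes C_v$, $\cP_f=X_f\otimes C_f$, and an integer $j\ge0$.
The \textit{window} $L$ of an $\cA$-leg consists of the nodes of its expansion within distance $2j$ of the first node.
The window $R$ of a $\cB$-leg is defined in the same way with distance $2j+1$.
For the two sides of $\Lambda$, the union $L\cup R$ is the ball of radius $2j+1$ around a factor node.
Let $U$ be the ball of radius $2j+2$ around a variable node.
Write $X_L$ for the $X$-parts of the registers in $L$, and so on.
In the states given by the tree tensor, define
\begin{align*}
\sigma_j&:=S(X_U)-\kappa S(X_LX_R),\\
\delta_j&:=S(\cB\mid C_L)+S(\cA\mid C_R)+I(C_L:C_R)-I(X_L:X_R).
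\end{align*}
In each of the two conditional entropies, only one side of $\Lambda$ is expanded.

\begin{lemma}\label{lem:plant}
Let $o(1)$ denote a quantity which vanishes as $N\to\infty$ and then $k\to\infty$.
On average over the scaffold, the planted ensemble has the following properties.
\begin{itemize}
\item[(i)] The state of the registers of a uniformly chosen factor node and its neighbors is within $o(1)$ of the state given by the tree tensor.
\item[(ii)] For every fixed splitting and $j$,
\begin{equation*}
\frac1N\bigl(S(XG)-\log|\cG|\bigr)\ge\sigma_j-l\delta_j-o(1).
\end{equation*}
Here $S(XG)$ is the joint entropy, given the scaffold, of the graph and the $X$-parts of all registers.
\end{itemize}
\end{lemma}
The proof is given in Appendix~\ref{apdx:plant}.

\section{Tree tensor of a BP fixed point}\label{sec:tensor}
Let $m\in\mathcal{S}$.
Let $\cM_y$ be the von Neumann algebra of $m_y$, in standard form on $\cH_y$.
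Integrating over the law of the labels, put
\begin{equation*}
\cA:=\int^\oplus\cH_y,\qquad \cM:=\int^\oplus\cM_y,\qquad \cB:=L^2(\cY,p)\otimes\cA^{\otimes(r-1)}.
\end{equation*}
Thus $\cB$ is a direct integral over the labels $y'$ of one factor node $a$ and of $r-1$ branches.
Let $\Omega_{yy'}$ be the normalized cone vector of $(\bigotimes_{i=1}^rm_{y^i})^{h_a}$, and let $\Lambda:=\int^\oplus\Omega_{yy'}$.
Let $u$ be the mean of $h_a$ in $\Lambda$.

By~\eqref{eq:bp}, $\cM_y$ is the tensor product of the $q\times q$ matrices and the algebras $\cM_{y^i}$.
Uniqueness of the standard form gives a unitary $\cH_y\to Q_v\otimes E_v\otimes\bigotimes_i\cH_{y^i}$ which respects algebras, conjugations and cones.
Here $Q_v=E_v=\C^q$, and the root spin acts on $Q_v$.
Let $W_v$ be the direct integral of these unitaries.
Let $W_f$ copy the label of the factor node, in the label basis, into two registers $Q_f=E_f=\C^\cY$.

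\begin{lemma}\label{lem:tensor}
These data form a tree tensor.
\begin{itemize}
\item[(i)] For the splitting $X_v=Q_v$, $X_f=Q_f$, we have $\sigma_j\to\Phi(m)+\frac lr(u+S(p))$ and $\delta_j\to0$.
\item[(ii)] For the splitting $X_v=\C$, $X_f=Q_f$, we have $\sigma_j=\frac lrS(p)$.
If $m$ is pure, then $\limsup_j\delta_j\le0$.
\end{itemize}
\end{lemma}
The proof is given in Appendix~\ref{apdx:tensor}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Plant this tree tensor and discard all registers $E_v,E_f$.
The registers $Q_f$ then hold classical labels $y$, whose marginal law is $p^{\otimes M}$.
For a fixed scaffold, let $P$ be the law of $(G,y)$, and let $\Xi_{G,y}$ be the conditional state of the spins.
Let $P_0$ be the product of the uniform law on $\cG$ and $p^{\otimes M}$.
Then
\begin{equation}\label{eq:KL}
D(P\|P_0)=\log|\cG|+MS(p)-S(yG).
\end{equation}
The Gibbs variational principle gives $\log Z\ge S(\Xi_{G,y})-\Tr\Xi_{G,y}H$.
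Writing $Q$ for all spins and labels together, we get
\begin{equation*}
\E_P[\log Z]-D(P\|P_0)\ge S(QG)-\log|\cG|-MS(p)-\E_P[\Tr\Xi_{G,y}H].
\end{equation*}
Let $\bar P$ and $\bar P_0$ be the averages over the scaffold, so that $\bar P_0$ is the original ensemble.
Given $\varepsilon>0$, choose $j$, then $k$, then $N$ large.
By Lemmas~\ref{lem:plant} and~\ref{lem:tensor}(i) and joint convexity of $D$,
\begin{equation}\label{eq:main}
\E_{\bar P}[\log Z]-D(\bar P\|\bar P_0)\ge N(\Phi(m)-\varepsilon).
\end{equation}
This holds for every $m\in\mathcal{S}$.
If $m$ is pure, then \eqref{eq:KL} and Lemmas~\ref{lem:plant} and~\ref{lem:tensor}(ii) also give $D(\bar P\|\bar P_0)\le\varepsilon N$.

Transposing two sockets or changing one label changes $H$ by at most $4b$ in norm, and hence changes $\log Z$ by at most $4b$.
By Azuma's inequality, $\E[e^{\lambda(\log Z-\E\log Z)}]\le e^{c_*\lambda^2N}$ for all real $\lambda$, where $c_*$ depends only on $l,r,b$.
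The variational formula for relative entropy then gives
\begin{equation}\label{eq:transfer}
\bigl|\E_{\bar P}[\log Z]-\E[\log Z]\bigr|\le2\sqrt{c_*N\,D(\bar P\|\bar P_0)}.
\end{equation}
Therefore $\E[\log Z]\ge N(\Phi(m)-\varepsilon-2\sqrt{c_*\varepsilon})$ for all large $N$.
\end{IEEEproof}

\section{Applications}
In this section there is no disorder.
We first consider zero temperature.
Say that a pure state of $\T$ has \textit{finite entanglement entropy} if its restriction to a branch is given, in some irreducible representation, by a density matrix of finite entropy.
Pure tree tensor network states of finite bond dimension are examples.
The following result makes their energies variational bounds for typical finite graphs.

\begin{corollary}
Let $\omega$ be an automorphism-invariant pure state of $\T$ with finite entanglement entropy.
Then the least eigenvalue $E_0$ of $H$ satisfies
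\begin{equation*}
\limsup_{N\to\infty}\frac1N\E[E_0]\le\frac lr\,\omega(h).
\end{equation*}
\end{corollary}
\begin{IEEEproof}
Let $\cA$ carry the irreducible representation of the branch, and let $\cB:=\cA^{\otimes(r-1)}$.
In the GNS representation of $\omega$, each branch generates a type I factor.
Hence the GNS space is $\cA^{\otimes r}$ when decomposed around a factor node, and $\C^q\otimes\cB^{\otimes l}$ when decomposed around a variable node.
Comparing the two gives a unitary intertwiner $W_v:\cA\to\C^q\otimes\cB^{\otimes(l-1)}$.
Let $\Lambda$ be the GNS vector, $\cP_f=\C$ and $W_f=1$.
Since $\omega$ is pure and invariant, permutations of legs change $\psi_v$ and $\psi_f$ only by phases.
So we have a tree tensor.

Take the splitting with trivial $X$, for which $\sigma_j=0$.
By (F4), $I(\cB:C_L)$ and $I(\cA:C_R)$ tend to $2s$, while $I(C_L:C_R)\le2s$.
Thus $\limsup_j\delta_j\le0$.
By Lemma~\ref{lem:plant}, the planted ensemble has $D(\bar P\|\bar P_0)\le\varepsilon N$ and $\E_{\bar P}[E_0]\le M\omega(h)+\varepsilon N$.
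The proof of~\eqref{eq:transfer} applies to $E_0$ as well.
\end{IEEEproof}

The second application has no hypothesis on phases.
It is a quantum analogue of the theorem of Dembo and Montanari~\cite{dm} for regular graphs.

\begin{corollary}\label{cor:heis}
Let $G_N$ be $l$-regular graphs on $N$ vertices such that, for each radius, the fraction of vertices whose ball is a tree tends to one.
Let
\begin{equation*}
H=-\beta\sum_{\{v,w\}\in G_N}\vec\sigma_v\cdot\vec\sigma_w-g\sum_v\sigma^z_v,\qquad\beta\ge0,\quad g\in\mathbb{R},
\end{equation*}
be the spin-$1/2$ Heisenberg ferromagnet.
Then $\frac1N\log Z\to\max_{m\in\mathcal{S}}\Phi(m)$, where $\mathcal{S}$ and $\Phi$ are those of the corresponding interaction with $r=2$.
\end{corollary}
The proof is given in Appendix~\ref{apdx:heis}.

\section{Conclusion}
Pure fixed points of quantum BP bound the quenched free energy of regular ensembles from below, and the best of them is exact when all local limits are pure phases.
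The proof builds the graph and the quantum state together by a measurement, so it does not need positive weights.
Two problems remain open here.
One is the replica symmetric formula between the reconstruction and condensation thresholds, where the relevant fixed point is not pure.
The other is convergence of the quenched free energy of quantum systems in glassy phases.

\appendices

\section{Proof of Lemma~\ref{lem:kms}}\label{apdx:kms}
(i) It suffices to treat two systems.
Let $\varphi$ be a KMS state with first marginal $\varphi_1$.
For $0\le x\le1$ in the second algebra, $\varphi(\,\cdot\otimes x)$ is a KMS functional dominated by $\varphi_1$.
If $\varphi_1$ is extremal, this functional is a multiple of $\varphi_1$, so $\varphi$ is a product.
If $\varphi$ is a factor state, the two systems generate commuting factors, so both marginals are pure phases.
Conversely, a tensor product of factors is a factor.

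(ii) Let $\alpha_t$ be the dynamics, and let $V_\eta$ be the average of $\alpha_t(V)$ against a centered Gaussian density of width $\eta$.
Then $\|V_\eta-V\|=O(\eta)$ uniformly in the graph.
Formula~\eqref{eq:dyson} also holds for the quasi-local perturbation $V_\eta$, so $\|\varphi^{V_\eta}-\varphi^V\|=O(\eta)$.
Since $V_\eta$ is entire analytic, $\varphi^{V_\eta}(O)=\varphi(O\Gamma)$ with the norm-convergent series~\cite[Section 5.4.1]{br}
\begin{equation*}
\Gamma=\sum_{n\ge0}(-1)^n\int_{0\le t_1\le\dotsb\le t_n\le1}\alpha_{it_1}(V_\eta)\dotsm\alpha_{it_n}(V_\eta)\,\mathrm{d}t.
\end{equation*}
Each $\alpha_{it}(V_\eta)$ is an integral of real-time translates of $V$ against a shifted Gaussian.
By the Lieb--Robinson bound, it is uniformly approximated by the same integral for the dynamics of a large ball.
This gives $O'$.
The same approximation shows that the identities $\varphi(O\alpha_i(V_\eta))=\varphi(V_\eta O)$ pass to local limits, and these identities characterize KMS states.

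\section{Proof of Lemma~\ref{lem:glue}}\label{apdx:glue}
Truncate the Schmidt decomposition of $\Lambda$ to finitely many nonzero terms, of total weight $w$.
Let $\Lambda'=\sum_a\lambda_ae_a\otimes f_a$ be the normalized truncation, and let $\Pi:=|\Lambda'\rangle\langle\Lambda'|$.
Define the functional
\begin{equation*}
T:=\sum_a\lambda_a^{-1}\langle f_a|_B\otimes\langle e_a|_A.
\end{equation*}
Direct calculation gives
\begin{equation}\label{eq:swap}
T(\Lambda'_{A'B}\otimes\Lambda'_{AB'})=\Lambda'_{A'B'},\qquad
\Tr_{AB'}\bigl[T^*T\,\Pi_{AB'}\bigr]=\sum_a|f_a\rangle\langle f_a|,
\end{equation}
and the second identity also holds with the two sides exchanged.

Fix $t>0$ and a large integer $n$, and let $\gamma:=t/n$.
First test each unprimed system for the truncated Schmidt subspace.
Those which pass are \textit{active}.
Then perform $n$ rounds.
In each round, propose a fresh uniformly random bijection between all the $B$'s and all the $A$'s.
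On each proposed pair with two active members, apply the instrument with Kraus operators $\sqrt\gamma\,T$ and $F:=(1-\gamma T^*T)^{1/2}$.
On the first outcome, the two members are matched and become inactive.
At the end, match all unmatched systems uniformly at random, and report only the resulting bijection $\pi$.

This measurement is covariant under separate permutations of the $B$'s and of the $A$'s.
These permutations act transitively on the pairs $(\pi,i)$.
Hence $\pi$ is uniform and $\tau_k$ does not depend on $(\pi,i)$.
Its marginals are $\rho_\cA$ and $\rho_\cB$, because the primed systems are untouched.

Let $k\to\infty$ with $n$ fixed.
The history of a given pair involves boundedly many proposals, and they form a tree with probability tending to one.
The two members of a proposed pair then have independent histories.
In the limit, let $\zeta_i$ and $\zeta'_i$ be the subnormalized states of $A'B$ and of $AB'$ on the event of being active after $i$ rounds.
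Then $\zeta_0=\zeta'_0=w\Pi$, and
\begin{align*}
\zeta_{i+1}&=(1-\Tr\zeta'_i)\zeta_i+\Tr_{AB'}\bigl[F(\zeta_i\otimes\zeta'_i)F\bigr]\\
&=\zeta_i-\frac\gamma2\Tr_{AB'}\{T^*T,\zeta_i\otimes\zeta'_i\}+O(\gamma^2),
\end{align*}
where the braces denote the anticommutator.
The recursion for $\zeta'_i$ is symmetric.
Round $i+1$ contributes $\gamma\,T(\zeta_i\otimes\zeta'_i)T^*$ to the state of the matched pair.

This is the Euler scheme of a polynomial differential equation in finite dimension.
By~\eqref{eq:swap}, its solution is $\zeta=\zeta'=x\Pi$ with $\dot x=-x^2$, so $x(t)=w/(1+wt)$.
As $n\to\infty$, the contributions of all rounds add up to $(w-x(t))\Pi$.
The remaining part of $\tau_k$ is positive, and its trace tends to $1-w+x(t)$.
Letting $w\to1$ and $t\to\infty$, and choosing the parameters by a diagonal argument, gives $\varepsilon_k\to0$.

Finally, $S(\tau_k)=2s-I(A':B')_{\tau_k}$.
Mutual information is lower semicontinuous and equals $2s$ at $\Lambda$.
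Hence $S(\tau_k)\to0$.

\section{Proof of Lemma~\ref{lem:plant}}\label{apdx:plant}
Call a node or batch \textit{good} if its ball of radius $20(j+1)$ in the scaffold is a tree which avoids the incomplete batch.
For fixed $j$ and $k$, the expected number of nodes and batches which are not good is $o(N)$.
Fix the scaffold and process the batches one at a time.
A leg is \textit{free} until its batch is processed.
At each stage, expanding the free legs completes the current graph by virtual branches.

A free leg has its own window, which is virtual.
It also has an \textit{inner window}, which is the window on the other side of its edge, read in the completed graph.
The inner window has shape $L$ for a leg of a variable node, and shape $R$ for a leg of a factor node.
Its nodes are real or lie in the windows of other free legs.

\subsection{Local states}
At any stage, let $\cT$ be the ball of radius $2j+1$ around a good node in the current graph.
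We claim that, given $\cT$, the state of its registers and free legs is within $|\cT|\varepsilon_k$ of the corresponding marginal of $\psi_\cT$.

Conditioning on $\cT$ means conditioning on the presence of its edges.
These edges lie in distinct batches.
The other legs of these batches belong to distinct nodes outside $\cT$, so they are independent with states $\rho_\cA$ or $\rho_\cB$.
All other measurements act on systems which are traced out, and can be ignored.
Hence the conditional state is obtained from the product of the node states by applying one functional $\Tr(\Gamma_k\,\cdot)$ to the two legs of each edge.
Here $\Gamma_k\ge0$ is $k$ times the effect of the event that two given legs are matched, averaged over the other legs of the batch.

On two copies of $\Lambda$ this functional produces $\tau_k$.
Since $\tau_k$ has the marginals of $\Lambda$, attaching a new node to a leg by $\Gamma_k$ is trace preserving on the Schmidt support of that leg.
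It is therefore a channel.
Applied to $\psi_{\cT'}$ for a subtree $\cT'$, it gives the state of the enlarged subtree with error $\varepsilon_k$, because both inputs are isometric images of $\Lambda$.
Channels contract the trace norm, so the errors add.
This proves the claim, and also part (i).

Expand the free legs of $\cT$ and average over $\cT$.
Near a good batch, the following states are then within $O_j(\varepsilon_k)$ of those given by the tree tensor:
\begin{itemize}
\item the joint state of a free leg and its inner window;
\item the joint state of the two inner windows at a new edge, given the presence of that edge.
\end{itemize}

\subsection{Entropy of one batch}
Let $G$ now denote the outcomes so far.
Let $\mathbf{X}$ consist of the $X$-parts of all real nodes and of the windows of all free legs.
We follow the quantity
\begin{equation*}
\Theta:=S(\mathbf{X}G)-\log(\text{number of possible values of }G).
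\end{equation*}
Initially $\Theta=NS(X_U)+MS(X_LX_R)$, and finally $\Theta=S(XG)-\log|\cG|$.
Any batch decreases $\Theta$ by at most $O_{j,k}(1)$, so only good batches matter.
We treat a good batch in two steps.

First remove the windows of its $2k$ legs from $\mathbf{X}$, leaving $\mathbf{X}'$.
The $X$-part of each inner window can be read from $\mathbf{X}'G$.
By strong subadditivity, the entropy decreases by at most the sum of the entropies of the removed parts, each conditioned on the $X$-part of its inner window.
By the local estimates, this sum is
\begin{equation}\label{eq:loss1}
k\bigl(S(X_R\mid X_L)+S(X_L\mid X_R)+o(1)\bigr)=k\bigl(S(X_LX_R)-I(X_L:X_R)+o(1)\bigr).
\end{equation}

Next measure the batch.
The outcome $\pi$ is uniform and the marginal of $\mathbf{X}'G$ is unchanged.
So $\Theta$ decreases by exactly $I(\pi:\mathbf{X}'G)$.
Let $B_i,A_i$ be the legs of the batch, and let $C_i,C'_i$ be the $C$-parts of their inner windows.
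After expanding the other free legs, a permutation of $C$-registers controlled by $G$ makes $C_i,C'_i$ fixed tensor factors, disjoint from $\mathbf{X}'G$.
This does not alter the joint state of $\mathbf{X}'G$ and the legs of the batch.

Before the measurement, the $2k$ systems $B_iC_i$ and $A_iC'_i$ are in a product state.
Indeed, since the scaffold is locally a tree, they are produced by operations on disjoint sets of nodes.
Purify them separately by systems $Y_i,Y'_i$, and write $\mathbf{Y}$ for all of these.
Every extension of a state is obtained from a purification by a channel.
Hence
\begin{equation*}
I(\pi:\mathbf{X}'G)\le I(\pi:\mathbf{Y})=\sum_i\bigl(S(B_iC_i)+S(A_iC'_i)\bigr)-S(\mathbf{Y}\mid\pi).
\end{equation*}
All entropies here are finite, because $s<\infty$.

The leg marginals are exactly $\rho_\cB$ and $\rho_\cA$, so each purification is an isometric image of $\Lambda$.
Fix $\pi$, and put $\hat Y_i:=Y_iY'_{\pi(i)}$ and $\hat C_i:=C_iC'_{\pi(i)}$.
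By Lemma~\ref{lem:glue}, the state of $\hat Y_i\hat C_i$ is an isometric image of $\tau_k$.
Weak monotonicity states that $S(Y\mid Y')+S(Y\mid Y'')\ge0$ for three disjoint systems.
It gives
\begin{equation*}
S(\mathbf{Y})=\sum_iS(\hat Y_i\mid\hat Y_1\dotsm\hat Y_{i-1})\ge-\sum_iS(\hat Y_i\mid\hat C_i)=\sum_i\bigl(S(\hat C_i)-S(\tau_k)\bigr).
\end{equation*}

The state of $\hat C_i$ depends on $\pi$ only through $\pi(i)$.
By the second local estimate, $S(\hat C_i)=S(C_LC_R)+o(1)$.
The conditional entropy $S(C_i\mid B_i)$ is uniformly continuous, with a modulus depending only on the dimension of $C_i$~\cite{winter}.
By the first local estimate, $S(B_iC_i)=s+S(C_i\mid B_i)=S(\cB C_L)+o(1)$, and similarly for $A_iC'_i$.
Therefore
\begin{align}
I(\pi:\mathbf{X}'G)&\le k\bigl(S(\cB C_L)+S(\cA C_R)-S(C_LC_R)+o(1)\bigr)\nonumber\\
&=k\bigl(S(\cB\mid C_L)+S(\cA\mid C_R)+I(C_L:C_R)+o(1)\bigr).\label{eq:loss2}
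\end{align}
The sum of~\eqref{eq:loss1} and~\eqref{eq:loss2} is $k(S(X_LX_R)+\delta_j+o(1))$.
There are $lN/k-o(N)$ good batches on average, and $l-l/r=\kappa$.
This proves (ii).

\section{Proof of Lemma~\ref{lem:tensor}}\label{apdx:tensor}
\subsection{Symmetry and finite entropy}
By~\eqref{eq:bp} and (F2), $\psi_v$ is the direct integral of the normalized cone vectors of the functionals defining $Z_v$ in~\eqref{eq:ZfZv}.
Cone vectors are unique, so $\psi_v$ and $\psi_f$ are invariant under permutation of legs.

Expand $h_a$ as a finite sum of products of an operator on the first spin and an operator on the other spins.
Insert this in~\eqref{eq:dyson}.
The modular operator of a product state is a tensor product.
Hence the unnormalized vector has the form
\begin{equation*}
Z_f(y,y')^{1/2}\,\Omega_{yy'}=\int x_\theta(y)\otimes x'_\theta(y')\,\mathrm{d}\nu(\theta),\qquad\|x_\theta(y)\|,\ \|x'_\theta(y')\|\le1.
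\end{equation*}
Here $\theta$ lists $n$, the times and the chosen product terms.
The measure $\nu$ does not depend on the labels, and it is finite because the simplex has volume $2^{-n}/n!$.
By (F3) and Cauchy's estimate, $x_\theta$ and $x'_\theta$ are continuous in the times, uniformly in the labels.

Taking the squared norm shows that $Z_f$ belongs to the projective tensor product of $L^\infty(y)$ and $L^\infty(y')$.
The characters of this commutative Banach algebra are products of characters of the two factors.
So the spectrum of $Z_f$ is its essential range, which lies in $[e^{-b},e^b]$.
By the holomorphic functional calculus, $Z_f^{-1/2}=\sum_ng_n(y)g'_n(y')$ with $\sum_n\|g_n\|_\infty\|g'_n\|_\infty<\infty$.
Thus $\Lambda$ is an absolutely convergent integral of product vectors.
Its Schmidt coefficients are summable, and so $s<\infty$.

\subsection{Part (i)}
Let $\cM_j\subset\cM$ be generated by the spins and labels in the window $L$.
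Passing from $\cA$ to $X_L$ is restriction to $\cM_j$, and passing to $C_L$ is restriction to $J\cM_jJ$.
These algebras generate $\cM$ and its commutant $\cM'$, respectively.
The same holds for $\cB$.

Let $\bar m:=\int^\oplus m_y$, which is a state of $\cM$.
Let $D^f_j$ be the relative entropy of the state of $X_LX_R$ with respect to the restriction of $p\otimes\bar m^{\otimes r}$.
Let $D^v_j$ be that of $X_U$ with respect to the restriction of $\Tr\otimes\,p^{\otimes l}\otimes\bar m^{\otimes l(r-1)}$.
Every branch occurring here has the same marginal, namely the state of $X_L$.
Let $c_j$ be its cross entropy with respect to $\bar m$ on $\cM_j$.
Then
\begin{equation*}
D^f_j=-S(X_LX_R)+S(p)+rc_j,\qquad D^v_j=-S(X_U)+lS(p)+l(r-1)c_j.
\end{equation*}
Hence $\sigma_j=-D^v_j+\kappa D^f_j+(l/r)S(p)$.
By (F4) and~\eqref{eq:relent},
\begin{equation*}
D^f_j\to-u-\E[\log Z_f],\qquad D^v_j\to-lu-\E[\log Z_v].
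\end{equation*}
This gives the limit of $\sigma_j$.

Since $\Lambda$ is fixed by the modular conjugation of $\cA\otimes\cB$, we have $I(C_L:C_R)=I(X_L:X_R)$ and $I(\cB:C_L)=I(\cB:X_L)$.
By (F4), $S(\cB\mid C_L)\to s-I(\cB:\cM)$.
We show that $I(\cB:\cM)=s$.

The restriction $\chi$ of $\Lambda$ to $\cM$ is faithful.
Let $\xi$ be its cone vector and $\Delta$ its modular operator.
By invariance under the conjugation, $\Lambda$ and $\xi$ also induce the same state on $\cM'$.
The spatial derivative of $\chi\otimes\rho_\cB$ with respect to this state of the commutant is $\Delta\otimes\rho_\cB$.
The spatial formula for relative entropy~\cite[Chapters 4, 5]{op} gives
\begin{equation*}
I(\cB:\cM)=-\langle\Lambda,\log(\Del\otimes\rho_\cB)\Lambda\rangle,\qquad
\|(\Delta\otimes\rho_\cB)^{1/2}\Lambda\|^2\le1.
\end{equation*}
Let $(\lambda_1,\lambda_2)$ have the joint spectral distribution of $\log\Delta$ and $-\log\rho_\cB$ in $\Lambda$.
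Then $\lambda_2\ge0$, $\E[\lambda_2]=s$ and $\E[e^{\lambda_1-\lambda_2}]\le1$.
So the positive part of $\lambda_1$ is integrable.
Since $J\Delta J=\Delta^{-1}$, the law of $\lambda_1$ is symmetric, and hence $\E[\lambda_1]=0$.
Therefore $I(\cB:\cM)=\E[\lambda_2-\lambda_1]=s$.
Exchanging $\cA$ and $\cB$ gives $S(\cA\mid C_R)\to0$, so $\delta_j\to0$.

\subsection{Part (ii)}
The labels are independent, so $I(X_L:X_R)=0$.
If $L$ contains $n_j$ factor nodes, then
\begin{equation*}
\sigma_j=\bigl(l+l(r-1)n_j-\kappa(1+rn_j)\bigr)S(p)=\frac lrS(p).
\end{equation*}

Now $C_L$ corresponds to the algebra generated by $\cM_j$ and $J\cM_jJ$.
If $m$ is pure, almost every $\cM_y$ is a factor.
These algebras then generate all decomposable operators on $\int^\oplus\cH_y$, and the same holds for $\cB$.

Let $\Lambda_y\in\cH_y\otimes\cB$ be the fiber of $\Lambda$ over $y$.
It is a unit vector, and we denote its marginal on $\cH_y$ by $\rho_y$.
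Define $\rho'_{y'}$ in the same way on the other side.
By concavity, $\E[S(\rho_y)]$ and $\E[S(\rho'_{y'})]$ are at most $s$.
By (F4),
\begin{equation*}
I(\cB:C_L)\to\E\bigl[D(\Lambda_y\|\rho_y\otimes\rho_\cB)\bigr]=\E[S(\rho_y)]+s.
\end{equation*}
Thus $S(\cB\mid C_L)\to-\E[S(\rho_y)]$, and similarly $S(\cA\mid C_R)\to-\E[S(\rho'_{y'})]$.
On the other hand, by monotonicity and the independence of $y$ and $y'$,
\begin{equation*}
I(C_L:C_R)\le\E\bigl[D(\Omega_{yy'}\|\rho_y\otimes\rho'_{y'})\bigr]=\E[S(\rho_y)]+\E[S(\rho'_{y'})].
\end{equation*}
Adding the three terms gives $\limsup_j\delta_j\le0$.

\section{Proof of Theorem~\ref{thm:rs}}\label{apdx:rs}
By Theorem~\ref{thm:lower} and telescoping, it suffices to show
\begin{equation}\label{eq:incr}
\limsup_{N\to\infty}\bigl(\E[\log Z_{N+r}]-\E[\log Z_N]\bigr)\le r\sup_{\mathcal{S}_{\mathrm{pure}}}\Phi.
\end{equation}

Let $G_{N,c}$ be the ensemble with $N$ variable nodes and $(lN-c)/r$ factor nodes, in which $c$ variable sockets are matched to numbered \textit{cavities}.
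Let $c_0:=rl(r-1)$.
There are two ways to fill $c_0$ cavities.
\begin{itemize}
\item[(1)] Add $l(r-1)$ factor nodes, each joined to a group of $r$ cavities.
\item[(2)] Add $r$ variable nodes, each with $l$ new factor nodes whose other sockets are joined to cavities.
\end{itemize}
Applied to $G_{N,c_0}$, operation (1) gives the ensemble of size $N$.
Up to renumbering, operation (2) gives the ensemble of size $N+r$ conditioned on an event of probability $1-O(1/N)$.
By~\eqref{eq:transfer} applied to the complementary event, this conditioning changes $\E[\log Z]$ by $o(1)$.

Take a subsequence which attains the upper limit in~\eqref{eq:incr}.
Refine it so that the labels and the Gibbs state around the cavities of $G_{N,c_0}$ converge in law.
Neighborhoods are identified with branches uniformly at random.
The limit consists of independent labelings $y^1,\dotsc,y^{c_0}$ and a random KMS state $\varphi$ of the $c_0$ uncoupled branches.
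Their joint law is exchangeable.
Let $V_1$ and $V_2$ be the sums of the terms added by (1) and (2).
By Lemma~\ref{lem:kms}(ii), the increment converges to
\begin{equation}\label{eq:ass}
\E\left[\log\frac{(\Tr^{\otimes r}\otimes\,\varphi)^{V_2}(1)}{\varphi^{V_1}(1)}\right].
\end{equation}
The normalized state $\psi\propto\varphi^{V_1}$ lives on $l(r-1)$ copies of $\T$.
By the same lemma, the conditional mean of its marginal on one copy, given the labels of that copy, is a local limit $(\omega_y)$.

\subsection{Case (a)}
Since $\omega_y$ is extremal, each marginal of $\psi$ equals $\omega_y$ almost surely.
By Lemma~\ref{lem:kms}(i) and (F2), $\psi$ and $\varphi$ are pure phases, and $\varphi=\bigotimes_im^i$ with pure phases $m^i$.
Each $m^i$ is a function of the labels of its own copy of $\T$.

By exchangeability, the first cavity may instead be grouped with $r-1$ different cavities and an independent factor label.
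So $m^1$ equals two functions which are conditionally independent given $y^1$.
Hence $m^i=m_{y^i}$ for a single message $m$, and $\omega_y\propto(\bigotimes_{i=1}^rm_{y^i})^{h_a}$.
By covariance, this holds around every factor node $a$.

We check~\eqref{eq:bp} by a quantum form of the classical argument that extremal Gibbs measures on trees are Markov chains~\cite{zachary}.
Remove from $\omega_y$ all $l$ terms at a variable node $v$.
The result is a pure phase of uncoupled systems, hence a product, and its factor at $v$ is proportional to $\Tr$.
For $a\in\partial v$ we may remove $h_a$ first, and the remaining removals affect only the branch containing $v$.
So the other branches at $a$ are in the states $m_{y^i}$.
This is true for every $a\in\partial v$.
Restoring $l-1$ of the terms gives~\eqref{eq:bp}.
Thus $m\in\mathcal{S}_{\mathrm{pure}}$, and~\eqref{eq:ass} equals $r\Phi(m)$.

\subsection{Case (b)}
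Removing one term from an invariant pure phase leaves a product of $r$ pure phases, which are equal by symmetry.
By the preceding paragraph, every invariant pure phase is therefore proportional to $(m^{\otimes r})^h$ for some $m\in\mathcal{S}_{\mathrm{pure}}$.

Decompose $\varphi$ into pure phases $\bigotimes_im^i$.
After reweighting by a positive density, this induces the extremal decompositions of $\psi$ and of its marginals.
Averaging gives the extremal decomposition of a local limit, which is unique by (F1).
By (b), in almost every component the $r$ states in each group are the same element of $\mathcal{S}_{\mathrm{pure}}$.
By exchangeability this holds for every grouping, so all $c_0$ states coincide.
Thus $\varphi=\int m^{\otimes c_0}\,\mathrm{d}\mu(m)$ for a random measure $\mu$ on $\mathcal{S}_{\mathrm{pure}}$.
The ratio in~\eqref{eq:ass} is then
\begin{equation}\label{eq:ratio}
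\frac{\int Z_v(m)^r\,\mathrm{d}\mu(m)}{\int Z_f(m)^{l(r-1)}\,\mathrm{d}\mu(m)}.
\end{equation}
Since $Z_v^r=e^{r\Phi}Z_f^{l(r-1)}$, this proves~\eqref{eq:incr}.

\section{Proof of Theorem~\ref{thm:ann}}\label{apdx:ann}
The lower bound follows from~\eqref{eq:main}, because $\log\E[Z]\ge\E_{\bar P}[\log Z]-D(\bar P\|\bar P_0)$.
By Lemma~\ref{lem:kms}(ii), $\mathcal{S}$ is compact and $\Phi$ is continuous.
It remains to prove the upper bound, and the proof will also show that $\mathcal{S}$ is nonempty.

Let $z(N,c):=\E[Z(G_{N,c})]$, and call the law of $G_{N,c}$ weighted by $Z$ the \textit{tilted law}.
A transposition of sockets changes $Z$ by a factor of at most $e^{4b}$.
Hence, under the tilted law and given any bounded number of matched pairs, any further pair is matched with probability $O(1/N)$.
Consequently, for fixed $c$, the neighborhoods of finitely many given cavities or nodes are disjoint trees with probability $1-o(1)$.
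In particular, the conditioning in operation (2) is also negligible under the tilted law.

Let $\phi:=\limsup_N\frac1N\log\E[Z]$.
For each fixed multiple $c\ge c_0$ of $r$, $z(N,c-c_0)$ is within a constant factor of $\E[Z_N]$.
So we can let $c\to\infty$, with $N$ growing as fast as we like, in such a way that
\begin{equation}\label{eq:annratio}
\liminf\frac{z(N+r,c-c_0)}{z(N,c-c_0)}\ge e^{r\phi}.
\end{equation}

Average the Gibbs state around the cavities of $G_{N,c}$ over the tilted law.
Along a subsequence it converges to an exchangeable KMS state of countably many uncoupled branches.
By St{\o}rmer's de Finetti theorem~\cite{stormer}, which is used similarly for mean-field models in~\cite{fsv}, this state is $\int m^{\otimes\infty}\,\mathrm{d}\mu(m)$.
Multiplying by an observable of the other branches preserves the KMS identities of the first branch.
These observables produce all polynomials in the expectations $m(O)$.
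Hence $\mu$-almost every $m$ is a KMS state.
By operations (1) and (2) and Lemma~\ref{lem:kms}(ii), the ratio in~\eqref{eq:annratio} converges to~\eqref{eq:ratio}.

It remains to show that $\mu$ is carried by $\mathcal{S}$.
Join a new variable node, through $l-1$ new factor nodes, to $K$ cavities, and make its last socket a new cavity.
Up to a negligible event and renumbering, this gives $G_{N+1,c-K+1}$, whose cavities are exchangeable under the tilted law.
Write the right-hand side of~\eqref{eq:bp} as $w(m)\hat m$, where $\hat m$ is a state and $w(m)>0$.
By Lemma~\ref{lem:kms}(ii), the limiting state of the new cavities is proportional to
\begin{equation*}
\int w(m)\,\hat m\otimes m^{\otimes\infty}\,\mathrm{d}\mu(m).
\end{equation*}
Exchanging the first two branches gives $\int w(m)(\hat m(O)-m(O))g(m)\,\mathrm{d}\mu(m)=0$ for every local $O$ and every polynomial $g$.
Hence $\hat m=m$ almost surely, and $\phi\le\max_{\mathcal{S}}\Phi$.

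\section{Proof of Corollary~\ref{cor:heis}}\label{apdx:heis}
We first show that $\frac1N\log Z$ has the same limit along all locally tree-like sequences, allowing multiple edges and ignoring loops.
We use convergence of the distribution of zeros, as in~\cite{ah}.

Let $x:=e^{-2g}$.
Since $\vec\sigma_v\cdot\vec\sigma_w+1$ is twice the swap of the two spins, we have~\cite{toth}
\begin{equation*}
Z=e^{\beta|E|+gN}\,Y(x),\qquad Y(x):=\sum_Ax^{|A|}w(A).
\end{equation*}
Here $E$ is the edge set and $A$ runs over sets of vertices.
The weight $w(A)$ is the probability that random transpositions, at rate $2\beta$ on each edge, map $A$ onto itself at time one.
By Asano's Lee--Yang theorem~\cite{asano}, all $N$ zeros of $Y$ lie on the unit circle.

Assign a separate variable to each vertex and expand $\log Y$.
The coefficient of $x^n$ is then a sum over multisets of $n$ vertices.
Each term is a fixed polynomial in the weights of subsets of the multiset.
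It vanishes if these weights factorize across a partition of the support into two nonempty parts.

A multiset of diameter $d>0$ can be split into two parts at distance at least $d/n$.
The number of jumps of each particle is dominated by a Poisson variable of mean $2\beta l$.
So the weights factorize across this split up to an error which decays faster than exponentially in $d$.
They factorize exactly across connected components.
The number of multisets of diameter $d$ containing a given vertex is only exponential in $d$.
By the same Poisson bound, each $w(A)$ is uniformly approximated by a function of a bounded neighborhood of $A$.
Therefore every Taylor coefficient of $\frac1N\log Y$ converges to a limit determined by the tree.

These coefficients determine the moments of the empirical distribution of the zeros, so this distribution converges.
Hence $\frac1N\log Z$ converges, for $g>0$, to a limit $\phi_*$ which does not depend on the sequence.
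The same holds for $g<0$ by symmetry, and for $g=0$ because $\frac1N\log Z$ is Lipschitz in $g$.

Random graphs are locally tree-like in probability, both under the uniform law and under the tilted law of Appendix~\ref{apdx:ann}.
The convention for loops changes $\log Z$ by $o(N)$.
By Jensen's inequality and nonnegativity of relative entropy,
\begin{equation*}
\E[\log Z]\le\log\E[Z]\le\frac{\E[Z\log Z]}{\E[Z]}.
\end{equation*}
Both outer terms are $N\phi_*+o(N)$.
Theorem~\ref{thm:ann} now gives $\phi_*=\max_{\mathcal{S}}\Phi$.

\end{document}
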